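# Bounds on the Bifurcation Separation Needed for Exact Semidefinite Voltage Margins in Load Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molzahn, Lesieutre, and DeMarco use a semidefinite program to bound the smallest slack bus voltage at which the power flow equations are solvable. They conjectured that its dual matrix has a two-dimensional nullspace, making the bound exact, whenever the last two solutions bifurcate far from all others. We study networks with one slack bus, $n$ PQ buses with nonnegative active and reactive demands, and series lines with a common R/X ratio. For these networks, we prove the conjecture when "far" means a voltage ratio of $Cn^{14}$, where $C$ is an absolute constant. Polynomial growth is necessary: for every $n>10^4$, there is a lossless ring with ratio at least $n/220$ and a non-zero duality gap. With unequal R/X ratios and a leading load, the conjecture fails on three buses for every meaning of "far."

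## I. Introduction

A power flow solver that fails to converge gives no proof that the case is insolvable. Reference [1] supplies such a proof by computing a lower bound $\underline{E}$ on the smallest slack bus voltage $E^{\min}$ that admits a solution. The bound comes from a semidefinite program (SDP) and yields voltage and power injection margins. It is exact when the dual matrix of the SDP has a two-dimensional nullspace. This occurs for the IEEE 14-bus system but not for the IEEE 118-bus system.

Section VI of [1] proposes an explanation in terms of the solutions that merge and vanish as the slack bus voltage is lowered. The first half of the conjecture is that the nullspace has dimension at most two if the last pair vanishes far from all earlier bifurcations. The second half is that the dimension is larger if more than two solutions vanish at or near $E^{\min}$.

Exactness of semidefinite relaxations has been studied extensively since [2]. The conditions surveyed in [3], and those of [4], rely mainly on radial topology, phase shifters, or sign patterns in the data. Examples with a duality gap appear in [5] and, for radial networks, in [6]. Reference [7] shows that a bus with no injection can change whether the relaxation is exact, an effect used in our examples. A separate literature counts power flow solutions [8], [9], relates them to voltage instability [10], and finds low-voltage solutions by depressing the voltage at a chosen bus [11]. We know of no earlier proof or disproof of the conjecture, and of no exactness condition whose hypothesis is a count of solutions.

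In this paper, we say that the last bifurcation is *separated by a factor $K$* if there are at most two solutions at every slack bus voltage up to $KE^{\min}$. We consider *load networks*, which have one slack bus, $n$ PQ buses with nonnegative active and reactive demands, a common R/X ratio, and no shunts or transformers. Let $K(n)$ be the infimum of the factors that force a two-dimensional nullspace in every such network. We prove

$$\frac{n}{220}\le K(n)\le Cn^{14},$$

where the lower bound holds for $n>10^4$. The constant $C$ does not depend on topology, impedances, or demands. The first half of the conjecture is thus true for load networks of any given size, but no size-independent meaning of "far" suffices, even for lossless inductive lines.

We also show that the first half fails on three buses outside this class. The second half is true when distinct solutions exist exactly at $E^{\min}$, and false when they only vanish nearby.

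Section II reviews the equations and their relaxation. Section III proves the existence of low-voltage solutions, and Section IV uses them to obtain the upper bound. Section V gives two elementary examples, and Section VI proves the lower bound. Section VII lists open questions.

## II. Power Flow and Relaxation Overview

### A. Load Networks

The network is connected, with slack bus $0$ and PQ buses $1,\dots,n$. Line $(i,k)$ has admittance $b_{ik}e^{-j\psi}$, with $b_{ik}>0$ and a common $\psi\in[0,\pi/2]$. The demands $P_i,Q_i\ge0$ are not all zero. Let $L$ be the Laplacian with weights $b_{ik}$, and put $J=-LV$. The power flow equations at slack bus voltage $E$ are

$$V_0=E,\qquad \bar V_iJ_i=s_i:=e^{j\psi}(P_i-jQ_i),\quad i=1,\dots,n. \tag{1}$$

All complex solutions $V$ are counted, including those with zero voltage at an unloaded bus. For lossless lines, $s_i=Q_i+jP_i$. In general, the $s_i$ lie in a common quarter-plane that contains the positive real axis.

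Let $X$ be the inverse of $L$ with bus $0$ grounded, padded with zeros. We use the following standard facts [12].

- The ratio $X_{ik}/X_{kk}$ is the probability that the random walk with weights $b$, started at $i$, visits $k$ before a grounded bus.
- Grounding more buses or adding lines does not increase $X_{kk}$.
- The effective resistances $R_{ik}=X_{ii}+X_{kk}-2X_{ik}$ satisfy, for every $Y$,

$$|Y_i-Y_k|^2\le R_{ik}\,Y^*LY,\qquad \sum_{\rm lines}b_{ik}R_{ik}=n. \tag{2}$$

The *cut* of a set $D$ of PQ buses consists of the lines $(i,k)$ with $i\notin D$ and $k\in D$, always written in that order. Conservation of current gives

$$\sum_{\rm cut}b_{ik}(X_{kl}-X_{il})=1\qquad(l\in D). \tag{3}$$

### B. Semidefinite Relaxation

A *relaxed solution* allows each $V_i$ to be a complex vector and reads $\bar V_iJ_i$ in (1) as an inner product. Then $\underline{E}^2$ is the least value of $|V_0|^2$. Combining the two multipliers at bus $i$ into one complex number $z_i$, the dual problem of [1] becomes

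$$\max\ \operatorname{Re}\sum_i z_is_i\quad\text{subject to}\quad A=e_0e_0^T+\tfrac12(ZL+L\bar Z)\succeq0, \tag{4}$$

where $Z=\operatorname{diag}(z)$ and $z_0=0$. Thus $A_{ik}=-b_{ik}(z_i+\bar z_k)/2$ for $i\ne k$. Write $\gamma_i=\operatorname{Re}z_i$. The *nullity* of $A$ is the complex dimension of its nullspace. The real matrix in [1] has a nullspace of twice this dimension.

Every feasible $z$ satisfies

$$|z_i|^2\le4X_{ii}\gamma_i,\qquad X_{ik}^2|z_i+\bar z_k|^2\le4\gamma_i\gamma_kX_{ii}X_{kk}. \tag{5}$$

The first inequality is $U^*AU\ge0$ for $U=Xe_i-(z_i/2)\mathbf 1$. The second is a $2\times2$ minor of $XAX\succeq0$.

By (5), the feasible set of (4) is compact. Small, equal, positive $z_i$ give $A\succ0$ and a nonnegative objective. Strong duality therefore holds, both optima are attained, and $\underline{E}>0$. Every optimal pair satisfies $AV=0$. Also, (5) shows that *an optimal $z$ has $\gamma_i>0$ at all PQ buses if $X_{ik}>0$ for all PQ buses $i,k$*, since otherwise $z=0$.

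If some optimal $A$ has nullity one, the coordinates of every optimal relaxed solution are multiples of one null vector. Then $\underline{E}=E^{\min}$, and (1) has exactly one solution at this voltage. Hence either a duality gap or two distinct solutions at $E^{\min}$ forces nullity at least two.

### C. Bounds on Voltages and Demands

Since $\operatorname{Re}s_i\ge0$, every relaxed solution satisfies

$$\sum_kb_{ik}(|V_k|-|V_i|)\ge0\quad(i\ge1),\qquad\text{and hence}\qquad |V_i|\le|V_0|. \tag{6}$$

Summing (1) over a set $D$ of PQ buses gives

$$\sum_{k\in D}s_k+\sum_{\text{lines in }D}b_{ik}|V_i-V_k|^2+\sum_{\rm cut}b_{ik}|V_k|^2=\sum_{\rm cut}b_{ik}\bar V_kV_i. \tag{7}$$

The terms on the left lie in one quarter-plane, so none is larger in magnitude than their sum. Thus

$$|s_l|\le\sum_{\rm cut}b_{ik}|V_i||V_k|\qquad(l\in D). \tag{8}$$

The $n+1$ numbers $X_{il}$ range from $0$ to $X_{ll}$, so they leave a gap of length at least $X_{ll}/n$. Let $D$ be the buses above this gap. Then (3), (6), and (8) give

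$$\sigma_l:=X_{ll}|s_l|\le n\underline{E}^2. \tag{9}$$

## III. Low-Voltage Solution Existence Proof

For a set $S$ of PQ buses, let $h^S$ equal $1$ at the slack bus, equal $0$ on $S$, and satisfy $(Lh^S)_i=0$ elsewhere. In particular, $h^k_i:=h^{\{k\}}_i=1-X_{ik}/X_{kk}$ is the no-load voltage at bus $i$ during a short circuit at bus $k$. This section proves the following statement.

*Suppose a load network has at most two solutions at a voltage $E>4\max_i\sqrt{n\sigma_i}$. Then there is a PQ bus $m$ such that, for every PQ bus $k$, some PQ bus $l$ satisfies*

$$\max(h^k_m,\,h^k_l)\le 8n^{3/2}\sqrt{\sigma_l}/E. \tag{10}$$

The proof has three steps. We first find regions of voltage space whose boundaries contain no solutions. We then count solutions modulo two in each region by deforming to zero demand. Finally, we observe that all of these regions must share the only low-voltage solution.

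### A. Regions with No Boundary Solutions

Let $a_i=2\sqrt{n\sigma_i}+\eta$ for a small $\eta>0$. Write $a(S)=\max_{i\in S}a_i$, with $a(\emptyset)=0$. Call $S$ *closed* if

$$Eh_i^S>2a_i+2a(S)\qquad\text{for all PQ buses }i\notin S. \tag{11}$$

The empty set is closed. Let $\Omega_S\subset\mathbb C^n$ be the set where $|V_i|<2E$ for all $i$ and $|V_i|>a_i$ for $i\notin S$.

Let $S$ be closed, and let $V$ be a solution in the closure of $\Omega_S$. Then $T=\{i\ge1:|V_i|<a_i\}$ is contained in $S$. Let $X'$ be the analogue of $X$ with $T$ also grounded. For PQ buses $k\notin T$,

$$X'_{kk}|J_k|\le\sigma_k/|V_k|\le|V_k|/(4n).$$

The function $f=Eh^T+a(S)$ is positive, and the maximum principle gives $(X'_{ik}/X'_{kk})f_k\le f_i$. Put $\Lambda=\max_i|V_i|/f_i$. Superposing the slack bus voltage, the voltages on $T$, and the remaining currents yields

$$|V_i-Eh^T_i|\le a(S)+\sum_{k\notin T}X'_{ik}|J_k|\le a(S)+\Lambda f_i/4.$$

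Hence $\Lambda\le1+\Lambda/4$, so $\Lambda\le4/3$. Since $h^T\ge h^S$, every PQ bus $i\notin S$ satisfies

$$|V_i|\ge\tfrac23Eh_i^S-\tfrac43a(S)>a_i.$$

Together with (6), this shows that no solution lies on the boundary of $\Omega_S$.

### B. Deformation to Zero Demand

For $\tau\in[0,1]$, multiply the demands by $1-\tau$ and add a line of weight $\tau$ from the slack bus to each PQ bus. No $\sigma_i$ increases, and by the maximum principle no $h_i^S$ decreases. The preceding argument, with the same $a_i$, therefore applies for every $\tau$. By homotopy invariance [13], the Brouwer degree of (1) on $\Omega_S$ is constant.

At $\tau=1$, each PQ bus has $V_i=0$ or $J_i=0$, so the solutions are the vectors $Eh^T$. Because of the added lines, $V_i>0$ off $T$ and $J_i>0$ on $T$. A null vector $\Delta V$ of the Jacobian therefore vanishes on $T$ and has $\Delta J_i=0$ at the other PQ buses, which forces $\Delta V=0$. All these solutions are thus nonsingular.

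By (11), $Eh^T$ lies in $\Omega_S$ exactly when $T\subseteq S$. The degree on $\Omega_S$ is therefore congruent to $2^{|S|}$ modulo two. It follows that the original equations have a solution in $\Omega_\emptyset$, and another in $\Omega_S\setminus\Omega_\emptyset$ for each nonempty closed $S$.

### C. Systems with Two Solutions

If there are at most two solutions, the second is the same for all nonempty closed $S$. Choose a PQ bus $m$ at which it has $|V_m|\le a_m$. Then $m$ belongs to every nonempty closed set.

Given $k$, start with $S=\{k\}$ and repeatedly add a bus that violates (11). The process ends at a closed set $S_k$, which contains $m$. The maximum principle gives $h_i^k\le h_i^S+\max_Sh^k$, so each addition raises $E\max_Sh^k$ by at most $4a(S_k)$. Hence $Eh^k\le4n\,a(S_k)$ on $S_k$. Choose $l\in S_k$ with $a_l=a(S_k)$. Letting $\eta\to0$ along a sequence on which all chosen buses stay fixed proves (10).

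## IV. Sufficient Condition for Zero Duality Gap

### A. Condition Description

*There is an absolute constant $C$ with the following property. If a load network has at most two solutions at some slack bus voltage*

$$E\ge Cn^{14}\underline{E}, \tag{12}$$

*then every optimal $A$ has nullity one, and $\underline{E}=E^{\min}$.*

Since $\underline{E}\le E^{\min}$, this gives $K(n)\le Cn^{14}$.

We first use (10) to show that the network is a chain of tightly connected groups, with weak lines bypassing some groups. We then bound the voltages and multipliers along the chain. Finally, we show that a null vector of $A$ that vanishes at the slack bus vanishes everywhere.

Scale the demands and voltages so that $\underline{E}=1$. Fix an optimal $z$ and an optimal relaxed solution $V$, so that $|V_i|\le1$ and $\sigma_i\le n$. For a sufficiently small absolute constant $\theta$, set

$$\varepsilon=\theta/n,\qquad g=\theta^4/n^4,\qquad C=64\theta^{-11},\qquad\delta=8n^2/E\le g/4.$$

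Constants in $O(\cdot)$ are absolute and independent of $\theta$. In particular, $(1+O(\varepsilon))^n\le2$.

### B. Network Structure

Let $t_i=X_{im}$. The right side of (10) is at most $\delta$, so for PQ buses

$$(1-\delta)X_{kk}\le t_k\le X_{kk},\qquad X_{ik}\ge(1-2\delta)\min(t_i,t_k). \tag{13}$$

For the second inequality, note that the walk from $m$ visits both $i$ and $k$ before the slack bus with probability at least $1-2\delta$. Conditioning on which it visits first bounds this probability by $X_{ik}/\min(X_{ii},X_{kk})$. In particular, $\gamma_i>0$ at all PQ buses.

Sort the buses by $t$, and start a new group whenever the ratio of consecutive values exceeds $1+g$. This gives groups $G_0=\{0\},G_1,\dots,G_p$, with $m\in G_p$. Relabel so that bus $\ell$ has the smallest $t$ in $G_\ell$. By (13),

$$R_{ik}=O(ng)\,t_\ell\qquad(i,k\in G_\ell). \tag{14}$$

*Cut $\ell$* is the cut of $D_\ell=G_{\ell+1}\cup\dots\cup G_p$. Its lines from $G_\ell$ to $G_{\ell+1}$ are *direct*, and its other lines are *bypasses*. The cut is *wide* if the ratio of consecutive values of $t$ there exceeds $1+1/n$. Cut $0$ is wide. By (3),

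$$1\le\sum_{\text{cut }\ell}b_{ik}t_k\le2/g, \tag{15}$$

and the upper bound improves to $n+1$ for a wide cut.

To bound the bypasses, take a PQ bus $c$ and put $Y_i=\min(t_i,t_c)$. Then $Y^TLt=t_c$, while (2) gives $Y^TLY\ge t_c^2/X_{cc}$. Subtracting,

$$\sum_{t_i<t_c<t_k}b_{ik}(t_c-t_i)(t_k-t_c)\le t_ch^c_m.$$

The lines that skip the group of $c$ therefore satisfy $\sum b_{ik}t_k\le4h_m^c/g^2$.

The bus $l$ that (10) assigns to $c$ has $X_{ll}\ge X_{lc}\ge(1-\delta)t_c$, so $t_l\ge(1-\delta)^2t_c>t_c/(1+g)$. It thus lies in the group of $c$ or a later group. Let $\rho_\ell$ be the largest $\sqrt{\sigma_l}$ over PQ buses in $G_\ell\cup\dots\cup G_p$. Each bypass of cut $\ell$ skips $G_\ell$ or $G_{\ell+1}$, so

$$\sum_{\text{bypasses of cut }\ell}b_{ik}t_k\le\frac{64n^{3/2}\rho_\ell}{g^2E}\le\frac{\varepsilon}{n}\sqrt g\,\rho_\ell\le\varepsilon. \tag{16}$$

By (15) and (16), the total weight $\beta_\ell$ of the direct lines is at least $1/(2t_{\ell+1})$.

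For PQ buses with $t_i\le t_k$, (5) and (13) give

$$\max(\gamma_i,\gamma_k)\le|z_i+\bar z_k|\le5\min(\gamma_i,\gamma_k)\frac{t_k}{t_i},\qquad |z_i-z_k|^2\le5\gamma_i\gamma_k\frac{R_{ik}}{t_i}. \tag{17}$$

The last inequality uses $|z_i-z_k|^2=|z_i+\bar z_k|^2-4\gamma_i\gamma_k$ and $X_{ii}X_{kk}-X_{ik}^2\le X_{ii}R_{ik}$. By (14), $z_i=z_\ell+O(\varepsilon)\gamma_\ell$ on $G_\ell$. Define

$$\zeta_\ell=|z_\ell+\bar z_{\ell+1}|\ge\gamma_\ell+\gamma_{\ell+1},\qquad\alpha_\ell=-\beta_\ell(z_\ell+\bar z_{\ell+1})/2.$$

Each direct line of cut $\ell$ then has

$$A_{ik}=(1+O(\varepsilon))\,\alpha_\ell\, b_{ik}/\beta_\ell. \tag{18}$$

### C. Voltage and Multiplier Profiles

Write $v_\ell=|V_\ell|$. Let $U$ be any scalar or vector-valued solution of $AU=0$ with $|U_i|\le M|V_i|$ at all buses. This includes $U=V$ with $M=1$. We prove by induction that

$$v_\ell>0,\qquad\sqrt g\,\rho_\ell\le15v_\ell,\qquad|U_i-U_\ell|\le\varepsilon Mv_\ell\quad(i\in G_\ell), \tag{19}$$

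and, for $\ell<p$,

$$\sum_{\text{bypasses of cut }\ell}|A_{ik}|=O(\varepsilon)|\alpha_\ell|v_\ell, \tag{20}$$

$$|V_k|\le(1+O(\varepsilon))v_\ell\qquad(k\in D_\ell), \tag{21}$$

$$\zeta_\ell v_\ell\le(2+O(\varepsilon))\gamma_{\ell+1}v_{\ell+1}. \tag{22}$$

Since $\zeta_\ell\ge\gamma_\ell+\gamma_{\ell+1}\ge2\sqrt{\gamma_\ell\gamma_{\ell+1}}$, (21) and (22) imply

$$v_\ell\le3v_{\ell+1},\quad\zeta_\ell\le3\gamma_{\ell+1},\quad\frac{\gamma_\ell}{\gamma_{\ell+1}}\le1+O(\varepsilon),\quad\frac{\gamma_\ell v_\ell^2}{\gamma_{\ell+1}v_{\ell+1}^2}\le1+O(\varepsilon). \tag{23}$$

Statement (19) holds for $\ell=0$. Assume (19) through index $\ell$, and (20)–(23) for all earlier cuts. Factors $1+O(\varepsilon)$ from earlier cuts, and their products, will only be bounded by $2$. The implied constants therefore do not grow with $\ell$.

*1) Bypass entries.* By (23), $\zeta_{\ell'}\le6\gamma_\ell$ for $\ell'<\ell$. Summing from $z_0=0$ gives $|z_i|=O(n)\gamma_\ell$ outside $D_\ell$. For $k\in D_\ell$, (17) gives
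$$|z_k|\le|z_\ell|+\zeta_\ell+5\gamma_{\ell+1}t_k/t_{\ell+1}.$$
Every line of cut $\ell$ thus has $|A_{ik}|=O(n)\,b_{ik}\zeta_\ell t_k/t_{\ell+1}$. Now (16), (19), and $1/t_{\ell+1}\le2\beta_\ell$ give (20).

*2) Downstream voltages.* Let $X'$ be the inverse of $L$ restricted to $D_\ell$. By (6), each $c\in D_\ell$ satisfies
$$|V_c|\le\sum_{\text{cut }\ell}X'_{ck}b_{ik}|V_i|.$$
The weights $X'_{ck}b_{ik}$ are nonnegative and sum to one, and $X'_{ck}\le X_{kk}\le2t_k$. Direct lines contribute at most $(1+\varepsilon)v_\ell$. Bypasses contribute $O(\varepsilon)v_\ell$ by (16) and (19). This proves (21).

*3) Downstream demands.* For $l\in G_{\ell'+1}$ with $\ell'\ge\ell$, apply (8) to cut $\ell'$. On that cut $X_{ll}\le2t_k$ and $|V_k|\le2v_\ell$, and its direct lines have $|V_i|\le2v_\ell$. By (15), (16), and (19),
$$\sigma_l\le4v_\ell(4v_\ell/g+15\varepsilon v_\ell)\le25v_\ell^2/g.$$
Thus $\sqrt g\,\rho_{\ell+1}\le5v_\ell$.

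*4) Voltage drop across the cut.* Let $V^-$ equal $V$ outside $D_\ell$ and zero on $D_\ell$. Let $\mathbf 1_D$ be the indicator of $D_\ell$, and let $v'=\max_{k\in G_{\ell+1}}|V_k|$. Using $AV=0$ and (16)–(21),

$$\begin{aligned}
(V^-)^*AV^-&=-\sum_{\text{cut }\ell}A_{ik}\bar V_iV_k\le|\alpha_\ell|v_\ell\,(v'+O(\varepsilon)v_\ell),\\
\mathbf 1_D^TA\mathbf 1_D&=\sum_{\text{cut }\ell}b_{ik}\gamma_k=(1+O(\varepsilon))\beta_\ell\gamma_{\ell+1},\\
|\mathbf 1_D^TAV^-|&=\Big|\sum_{\text{cut }\ell}\bar A_{ik}V_i\Big|=(1+O(\varepsilon))|\alpha_\ell|v_\ell.
\end{aligned}$$

The Cauchy–Schwarz inequality for $A\succeq0$, summed over the coordinates of $V$, gives

$$\zeta_\ell v_\ell\le2\gamma_{\ell+1}(v'+O(\varepsilon)v_\ell). \tag{24}$$

In particular, $\zeta_\ell\le3\gamma_{\ell+1}$ and $v'\ge(1/2-O(\varepsilon))v_\ell$.

*5) Variation within the next group.* Let $d\le\ell$ be the last wide cut before $G_{\ell+1}$. Let $B$ contain the groups from $G_{d+1}$ up to the next wide cut, or through $G_p$ if there is none. On $B$, the values $t_i$ vary by a factor of at most $(1+1/n)^n<3$. By (17), the $\gamma_i$ also vary by a bounded factor. Abbreviate $t=t_{\ell+1}$ and $\gamma=\gamma_{\ell+1}$.

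If $d<\ell$, (23) gives $v_d\le3v_{d+1}$ and $\gamma_{d+1}v_{d+1}^2\le2\gamma_\ell v_\ell^2$. Thus $v_d=O(v_\ell)$ in all cases, and (21) gives $|V_k|=O(v_\ell)$ on $D_d$.

Let $Y$ equal $U$ on $B$ and zero elsewhere. Since $AU=0$,

$$Y^*AY\le M^2\sum_{\text{lines with one end in }B}|A_{ik}||V_i||V_k|=O(n\gamma/t)M^2v_\ell^2. \tag{25}$$

For lines in cut $d$, this bound follows from (18)–(20) and $|\alpha_d|=\beta_d\zeta_d/2=O(n\gamma/t)$. The remaining lines belong to the next wide cut. For these, (17) gives $|A_{ik}|=O(\gamma/t)b_{ik}t_k$, and the wide form of (15) applies.

On the other hand,
$$Y^*AY=\operatorname{Re}\sum_{\rm lines}b_{ik}(z_i\bar Y_i-z_k\bar Y_k)(Y_i-Y_k).$$
A line with only its end $i$ in $B$ contributes $b_{ik}\gamma_i|Y_i-Y_k|^2$. A line inside $B$ contributes at least
$$\tfrac12b_{ik}\big(\gamma_i|Y_i-Y_k|^2-|z_i-z_k|^2|Y_k|^2/\gamma_i\big).$$
By (17) and (2), the subtracted terms total $O(n\gamma/t)M^2v_\ell^2$. Hence (25) gives $Y^*LY=O(n/t)M^2v_\ell^2$. By (2) and (14),
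$$|U_i-U_{\ell+1}|=O(n\sqrt g)Mv_\ell=O(\theta\varepsilon)Mv_\ell\qquad(i\in G_{\ell+1}).$$

Taking $U=V$ shows that $v_{\ell+1}=v'+O(\theta\varepsilon)v_\ell\ge v_\ell/3$, so (24) becomes (22). For small $\theta$, the last display and step 3 give (19) at index $\ell+1$. This completes the induction.

### D. Dimension of the Nullspace

By (19), no $V_i$ is zero. Let $U$ be a scalar null vector of $A$ with $U_0=0$, and put $M=\max_i|U_i|/|V_i|$. Sum the identity $\bar V_i(AU)_i-\overline{(AV)_i}\,U_i=0$ over $i\notin D_\ell$. The interior terms cancel, as for a Wronskian, leaving

$$\sum_{\text{cut }\ell}A_{ik}\bar V_iU_k=\sum_{\text{cut }\ell}\bar A_{ik}\bar V_kU_i.$$

By (18)–(21), the two sides equal $\alpha_\ell\bar V_\ell U_{\ell+1}$ and $\bar\alpha_\ell\bar V_{\ell+1}U_\ell$, up to errors $O(\varepsilon)|\alpha_\ell|Mv_\ell^2$. Since $v_\ell\le3v_{\ell+1}$,

$$|U_{\ell+1}|/v_{\ell+1}\le|U_\ell|/v_\ell+O(\varepsilon)M.$$

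Summing from $U_0=0$ and applying (19) within each group gives $M=O(n\varepsilon)M=O(\theta)M$. For small $\theta$, this forces $M=0$. A nullspace of dimension two or more would contain a nonzero vector with $U_0=0$. The nullity is therefore one, which proves the sufficient condition.

## V. Elementary Examples

### A. Three-Bus System Results

*With unequal R/X ratios and a leading load, a system can have only one bifurcation and an arbitrarily large ratio $E^{\min}/\underline{E}$.*

Join buses $0$ and $1$ by impedance $1$, and buses $1$ and $2$ by impedance $j$. Bus $1$ has no demand, and bus $2$ has demand $1-jq$ with $q\ge1$. If $V_1=0$, no active power reaches bus $2$. Hence $V_1\neq0$, bus $1$ draws no current, and the lines act in series. With $y=|V_2|^2$,

$$E^2=y+2(1-q)+2(1+q^2)/y.$$

There are exactly two solutions at every $E>E^{\min}$, where
$$(E^{\min})^2=2\sqrt{2(1+q^2)}+2-2q.$$
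This value equals $4$ at $q=1$ and increases without bound.

For the relaxation, take as first coordinate the solution with $q=1$ and $E=2$. Take as second coordinate $(0,0,\sqrt{q-1})$, which adds demand $-j(q-1)$ at bus $2$ and none at bus $1$. This is a relaxed solution with $|V_0|=2$. Multipliers of $4$ on both active power constraints give the dual form $|U_0-2U_1|^2$ and objective $4$. Thus $\underline{E}=2$ for all $q\ge1$, and this dual matrix has a four-dimensional real nullspace. Table I gives exact values.

**Table I. Results for the Three-Bus System**

| $q$ | $(E^{\min})^2$ | $\underline{E}^2$ | Ratio of computed to true power injection margin |
|---|---|---|---|
| 7 | 8 | 4 | 2 |
| 41 | 36 | 4 | 9 |
| 239 | 200 | 4 | 50 |

### B. Radial System Results

*For every $n\ge2$ and $\eta>0$, some lossless load network has nullity one although it has at least $2^n$ solutions at a voltage no larger than $(1+\eta)E^{\min}$.* This disproves the "near" case of the second half of the conjecture.

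Let $b_{01}=1$ and $s_1=1$. For $k=2,\dots,n$, let $b_{1k}=b$ and $s_k=b/8$, where $0<nb<\min(2\eta,1/12)$. Applying (7) to all PQ buses gives $1+|V_1|^2\le E|V_1|$, so $E^{\min}\ge2$.

For $V_1=v\in[3/4,4/3]$, each equation $V_k(v-V_k)=1/8$ has two distinct roots in $(0,v)$. Each of the $2^{n-1}$ choices of roots gives a continuous family of solutions with
$$E=v+1/v+b\sum_{k\ge2}(v-V_k).$$
This expression exceeds $25/12$ at both endpoints and is below $2+nb$ at $v=1$. There are therefore at least $2^n$ solutions at $E=2+nb$.

All $X_{ik}$ between PQ buses are positive, so every optimal $z$ has $\gamma_i>0$ at every PQ bus. Hence $A_{ik}\ne0$ on every line. As in the standard argument for trees [3], [4], a diagonal unitary change of basis makes these entries negative. The Perron–Frobenius theorem then gives nullity one.

## VI. Separated Bifurcations with Non-Zero Duality Gap

*For every $n>10^4$, there is a lossless load network with $\underline{E}<E^{\min}$ that has one solution at $E^{\min}$ and exactly two at every voltage in $(E^{\min},\,nE^{\min}/220]$.* This gives $K(n)\ge n/220$.

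Put $N=n-1$ and $\mu=100/N\le0.01$. The network is the ring $0,1,\dots,N,n,0$. Along the feeder from $0$ to $N$, bus $i$ is at cumulative reactance $x_i=2^{i-N}$ for $1\le i\le N$, with $x_0=0$. The other two lines have $b_{Nn}=1$ and $b_{n0}=\mu$. The only demands are $P_N=1$ and $Q_n=1$.

We first solve the equations explicitly. We then show that twisting the voltage angles once around the feeder rules out any dual certificate of exactness.

### A. Counting Solutions

Suppose $V_i=0$ for some $0<i<N$. The reactance between buses $i$ and $n$ along the feeder is at most $2$. Applying (7) to $\{i+1,\dots,n\}$ gives $1+|V_n|^2/2\le\mu E|V_n|$, so $E\ge\sqrt2/\mu$.

Otherwise the unloaded buses draw no current, and the feeder acts as one line of unit reactance. Rotate the voltages so that $V_n=v>0$. The remaining equations are

$$V_0=2V_N-v+j/\bar V_N,\qquad V_N-v+\mu(V_0-v)=1/v.$$

Put $\lambda=1/(1+2\mu)\ge0.98$ and $r=v+\lambda/v\ge2\sqrt\lambda$. Eliminating $V_0$ gives $V_N+j\mu\lambda/\bar V_N=r$. With $y=|V_N|^2$, the equations are equivalent to

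$$y+\frac{\mu^2\lambda^2}{y}=r^2,\qquad V_N=\frac{y-j\mu\lambda}{r},\qquad V_0=v+\frac{2\lambda}{v}+\frac{\mu\lambda^2}{yr}+\frac{j\lambda}{r}. \tag{26}$$

The larger root satisfies $y_+\ge0.999r^2\ge3.9$. The smaller root is $\mu^2\lambda^2/y_+$, and it gives $|V_0|\ge y_+/(\mu r)>\sqrt2/\mu$. For $E<\sqrt2/\mu$, the solutions therefore correspond one-to-one to the values $v>0$ for which $y=y_+$ gives $|V_0|=E$.

On this branch, write
$$|V_0|^2=(u+w)^2+\lambda^2/r^2,\qquad u=v+2\lambda/v,\qquad w=\mu\lambda^2/(y_+r).$$
Let primes denote derivatives with respect to $\ln v$. We have $r''=r$, $|r'|\le r$, $u''=u$, and $|u'|\le u\le2r$. Also,
$$(\ln y_+)'=2(r'/r)(1-4\mu^2\lambda^2/r^4)^{-1/2}.$$
The first two derivatives of $\ln w$ are thus at most $3.01$ in magnitude, so $|w'|\le4w$ and $|w''|\le13w$. Since $uw\le0.006$ and $w\le0.002$,

$$(u^2)''\ge16\lambda,\qquad(2uw+w^2)''\ge-1,\qquad(\lambda^2/r^2)''\ge-1/2.$$

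Hence $|V_0|^2$ is strictly convex in $\ln v$, and it tends to infinity at both ends. Evaluating at $v=\sqrt{2\lambda}$ gives $E^{\min}<3$. There is one solution at $E^{\min}$, and there are exactly two for $E^{\min}<E<\sqrt2/\mu$. Finally, $3n/220<\sqrt2N/100=\sqrt2/\mu$, which gives the stated separation.

### B. Existence of a Duality Gap

Suppose $\underline{E}=E^{\min}$. Let $V$ be the solution at this voltage, rotated back so that $V_0=E=E^{\min}$. Then $AV=0$ for an optimal $A\succeq0$.

Put $\phi_i=\bar z_iV_i$. The PQ rows of $AV=0$ read $(L\phi)_i=z_iJ_i$, so $\phi_i=x_i\phi_N$ along the feeder. Rows $0$ and $N$ then give

$$\phi_N+\mu\phi_n=2E,\qquad2\phi_N-\phi_n=j\bar\phi_N/\bar V_N^2. \tag{27}$$

Since $|V_N|^2\ge3.9$, we have $|\phi_n|\le2.3|\phi_N|$. Hence $\phi_N\ne0$ and $|\arg\phi_N|\le0.024$. By (26), the angle between $V_N$ and $V_0$ is at most $0.003+0.18$, so $|\arg(\phi_N/V_N^2)|\le0.39$. Taking imaginary parts in (27) and using $|V_N|\le E<3$,

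$$\operatorname{Im}\phi_N=\mu\lambda\operatorname{Re}(\phi_N/V_N^2)\ge0.1\mu|\phi_N|.$$

For $1\le i\le N$, define
$$\omega_i=-A_{i-1,i}\bar V_{i-1}V_i=\frac{\bar\phi_{i-1}V_i+\bar V_{i-1}\phi_i}{2(x_i-x_{i-1})}.$$
Substituting $V_i=E+x_i(V_N-E)$ gives $\operatorname{Im}\omega_i=\tfrac12E\operatorname{Im}\phi_N$. Since $x_i+x_{i-1}\le3(x_i-x_{i-1})$, we also have $|\omega_i|\le\tfrac32E|\phi_N|$.

Let $\chi=2\pi/N$. Set $U_i=e^{-ji\chi}V_i$ for $0\le i\le N$, and $U_n=V_n$. The forms $U^*AU$ and $V^*AV=0$ differ only on the feeder lines. Therefore

$$\begin{aligned}
U^*AU&=2\sum_{i=1}^N\big[(1-\cos\chi)\operatorname{Re}\omega_i-\sin\chi\operatorname{Im}\omega_i\big]\\
&\le NE|\phi_N|\sin\chi\,\Big(3\tan\frac\pi N-\frac{10}{N}\Big)<0.
\end{aligned}$$

This contradicts $A\succeq0$. Hence $\underline{E}<E^{\min}$, and every optimal dual matrix has a real nullspace of dimension at least four.

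## VII. Conclusion and Future Work

We have shown that, in single-source networks with nonnegative demands and a common R/X ratio, a sufficiently separated last bifurcation makes the voltage margin of [1] exact. The required separation grows polynomially with the number of buses. With unequal R/X ratios and a leading load, no separation suffices. Conversely, nearby bifurcations need not enlarge the nullspace.

The exponents $1$ and $14$ do not match, and the exact order of $K(n)$ remains open. The ring in Section VI is a worst-case construction with widely spread reactances, and we have not estimated the size of its gap. The sufficient condition does not cover PV buses, so it does not apply to the IEEE test systems. It is open whether lossless inductive networks with PV buses or reactive injections admit any threshold that depends only on $n$.
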